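# CONVERGENCE OF A HYBRID CONJUGATE GRADIENT METHOD FOR IMPULSE NOISE REMOVAL: SHORT PROOFS AND A COUNTEREXAMPLE

Claude

*Autonomous unpublished manuscript*

Kimiaei and Rostami introduced a hybrid conjugate gradient method (HCGN) with strong Wolfe steps. Their main theorem states that the gradients $g_k$ tend to zero for a uniformly convex objective with bounded level set and Lipschitz gradient, provided that $\|g_k\|^2\le\zeta\|d_{k-1}\|$, where $d_{k-1}$ is the previous direction. This theorem is false as printed, so it cannot be proved at full strength. We give short proofs of two corrected versions, under the same assumptions on the objective. In the first, the previous step replaces the previous direction in the hypothesis. In the second, that hypothesis is dropped and the safeguard $\lambda_{\min}$ of the method exceeds $1/2$. If $\lambda_{\min}<1/2$ and the Armijo constant is at most $1/2$, the method fails on a quadratic denoising problem with two pixels. This includes the Wolfe constants used by its authors.

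*Keywords:* impulse noise, conjugate gradient method, Wolfe conditions, global convergence, counterexample

*Classification:* 90C30, 90C25, 65K05, 68U10

## 1. INTRODUCTION

Salt-and-pepper noise destroys some pixels of an image and leaves the others intact. Restoring the destroyed pixels leads to a large convex minimization problem, for which conjugate gradient (CG) methods are a natural choice.

### 1.1. Review of the two-phase method

In the scheme of Cai, Chan and Morini [3], a median-type filter first marks a set $\mathcal N$ of suspect pixels in the observed image $z$. Their gray levels are then recomputed by minimizing

$$F(u):=\sum_{p\in\mathcal N}\Big(2\sum_{q\in\mathcal V_p\setminus\mathcal N}\varphi(u_p-z_q)+\sum_{q\in\mathcal V_p\cap\mathcal N}\varphi(u_p-u_q)\Big),\tag{1}$$

where $\mathcal V_p$ consists of the four neighbours of $p$. Kimiaei and Rostami [9] require the potential $\varphi$ to be even and twice continuously differentiable, with $\varphi''>0$. Our convergence proofs apply to a general continuously differentiable $F:\mathbb R^n\to\mathbb R$ and do not use the form (1).

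**Notation:** $\|\cdot\|$ is the Euclidean norm and $g:=\nabla F$. For iterates $u_{k+1}:=u_k+\alpha_kd_k$ we write

$$g_k:=g(u_k),\qquad s_k:=u_{k+1}-u_k,\qquad y_k:=g_{k+1}-g_k,\qquad t_k:=-g_k^Td_k .$$

### 1.2. Background of conjugate gradient methods

A step-size $\alpha_k>0$ satisfies the ***strong Wolfe conditions*** with constants $0<\eta_1<\eta_2<1$ if

$$F(u_k)-F(u_{k+1})\ge\eta_1\alpha_kt_k,\tag{2}$$

$$|g_{k+1}^Td_k|\le\eta_2t_k.\tag{3}$$

The CG parameters of Dai and Yuan [4] and of Hager and Zhang [8] are

$$\beta_k^{DY}:=\frac{\|g_k\|^2}{d_{k-1}^Ty_{k-1}},\qquad 
\beta_k^{HZ}:=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}}-2\|y_{k-1}\|^2\frac{g_k^Td_{k-1}}{(d_{k-1}^Ty_{k-1})^2}.\tag{4}$$

Dai and Yuan [5] proved convergence for parameters that are suitable multiples of $\beta_k^{DY}$, the multiple being at most one. Gilbert and Nocedal [6] proved a similar result for the Fletcher–Reeves parameter, and showed that a larger multiple can destroy convergence. Kimiaei and Rostami [9] combined $\beta_k^{DY}$ and $\beta_k^{HZ}$ through a Barzilai–Borwein [2] weight. A different combination of the same parameters appears in [7].

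The main result of [9], Theorem 3.3, asserts that $g_k\to0$ under Assumptions (H1)–(H3) of Section 3 together with

$$\|g_k\|^2\le\zeta\|d_{k-1}\|\quad\text{for some }\zeta>0\text{ and all }k\ge1.\tag{D}$$

Its proof relies on the inequality $y_{k-1}^Td_{k-1}\ge\gamma\|d_{k-1}\|^2$, numbered (20) there. Uniform convexity gives only $y_{k-1}^Td_{k-1}\ge\gamma\alpha_{k-1}\|d_{k-1}\|^2$. When the step-size is restored, the argument requires

$$\|g_k\|^2\le\zeta\|s_{k-1}\|\quad\text{for some }\zeta>0\text{ and all }k\ge1.\tag{S}$$

As far as we recall, a hypothesis of the form (S) was used for hybrid methods by Andrei [1], and we claim no credit for it.

**Contribution.** Under (H1)–(H3) we prove the following.

- With (S) in place of (D), the theorem follows from one chain of inequalities (Theorem 3.2). This also covers every run satisfying (D) and inequality (20) of [9] (Corollary 3.3).
- If $\lambda_{\min}>1/2$, the conclusion holds with neither (S) nor (D) (Theorem 3.4).
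- If $\lambda_{\min}<1/2$ and $\eta_1\le1/2$, the printed theorem is false (Theorem 4.2 and Example 4.3).

The proof in [9] bounds $\|d_k\|$ in two cases and then invokes a general convergence theorem for CG methods. The proofs below need no bound on $\|d_k\|$ and no outside convergence theorem.

**Organization.** Section 2 recalls the algorithm. Section 3 contains the convergence proofs and Section 4 the counterexample. Section 5 says what remains undecided.

## 2. THE HYBRID CONJUGATE GRADIENT ALGORITHM

The method HCGN [9, Algorithm 4] starts with $d_0:=-g_0$ and uses step-sizes satisfying (2) and (3). For $k\ge1$, the weight $\widehat\lambda_k$ is the projection of $1/\lambda_k$ onto $[\lambda_{\min},1]$, where

$$\lambda_k:=\max\Big\{\frac{s_{k-1}^Ty_{k-1}}{s_{k-1}^Ts_{k-1}},\ \frac{y_{k-1}^Ty_{k-1}}{s_{k-1}^Ty_{k-1}}\Big\}.\tag{5}$$

The direction is

$$d_k:=-\widehat\lambda_kg_k+\beta_kd_{k-1},\qquad \beta_k:=\widehat\lambda_k\beta_k^{HZ}+(1-\widehat\lambda_k)\beta_k^{DY}.\tag{6}$$

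The safeguard prescribed in [9] is

$$\lambda_{\min}:=\frac{8\eta_2}{7(1+\eta_2)}+0.01.\tag{7}$$

More generally, we allow any $\lambda_{\min}\le1$ for which

$$c:=\frac78\lambda_{\min}-\frac{\eta_2}{1+\eta_2}>0 .$$

The iteration stops only if $g_k=0$. In that case there is nothing to prove, so Section 3 assumes $g_k\ne0$ for all $k$.

The particular line search of [9], called LSAL, matters only in Section 4. It first tries a fixed step-size $a>0$. If $a$ violates (2), it passes the bracket $\alpha_{\rm lo}=0$, $\alpha_{\rm hi}=a$ to the zoom procedure of [10]. That procedure first tries the minimizer of the parabola matching $\psi(0)$, $\psi'(0)$ and $\psi(a)$, where $\psi(\alpha):=F(u_k+\alpha d_k)$, and accepts it if (2) and (3) hold.

## 3. DESCENT PROPERTY AND GLOBAL CONVERGENCE

The assumptions of [9] are as follows.

**(H1)** The level set $L(u_0):=\{u: F(u)\le F(u_0)\}$ is bounded.

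**(H2)** On a neighbourhood $\Omega$ of $L(u_0)$, the gradient is Lipschitz continuous with constant $L_g$.

**(H3)** There is $\gamma>0$ such that $\gamma\|u-v\|^2\le(g(u)-g(v))^T(u-v)$ for all $u,v\in\Omega$.

We first check that the method is well defined. The completed square in the proof is the estimate of Hager and Zhang [8], which [9] also uses.

**Lemma 3.1.** For all $k\ge0$ we have $t_k\ge c\|g_k\|^2>0$ and

$$(1-\eta_2)t_k\le d_k^Ty_k\le(1+\eta_2)t_k.\tag{8}$$

*Proof.* Since $d_k^Ty_k=t_k+g_{k+1}^Td_k$, inequality (8) follows from (3). The bound on $t_k$ is clear for $k=0$. If it holds for $k-1$, then (8) gives

$$\rho:=\frac{g_k^Td_{k-1}}{d_{k-1}^Ty_{k-1}}=1-\frac{t_{k-1}}{d_{k-1}^Ty_{k-1}}\le\frac{\eta_2}{1+\eta_2}.$$

By (4), $\beta_k^{DY}g_k^Td_{k-1}=\rho\|g_k\|^2$ and $\beta_k^{HZ}g_k^Td_{k-1}=\frac18\|g_k\|^2-2\|\rho y_{k-1}-\frac14g_k\|^2$. Hence (6) yields

$$t_k\ge\Big(\tfrac78\widehat\lambda_k-(1-\widehat\lambda_k)\rho\Big)\|g_k\|^2\ge c\|g_k\|^2.\qquad\square$$

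**Theorem 3.2.** Under (H1) and (H3) we have $s_k\to0$. In particular, if (S) holds, then $g_k\to0$.

*Proof.* By (2), the iterates stay in the compact set $L(u_0)$, and $F(u_k)$ decreases to a finite limit. By (H3), (8) and (2),

$$\gamma\|s_k\|^2\le y_k^Ts_k\le2\alpha_kt_k\le\frac2{\eta_1}\big(F(u_k)-F(u_{k+1})\big)\longrightarrow0.\tag{9}$$

Under (S), it follows that $\|g_k\|^2\le\zeta\|s_{k-1}\|\to0$. $\square$

The estimate (9) is standard, and it is all that the version with (S) requires.

**Corollary 3.3.** Assume (H1)–(H3) and (D). If $\inf_k\alpha_k>0$, or if $y_k^Td_k\ge\gamma'\|d_k\|^2$ for some $\gamma'>0$ and all $k$, then $g_k\to0$.

*Proof.* In the first case $\|d_k\|=\|s_k\|/\alpha_k$. In the second, $\gamma'\|d_k\|\le\|y_k\|\le L_g\|s_k\|$. Either way, (D) implies (S). $\square$

The next theorem removes the additional hypothesis. Its proof follows the slope $t_k/\|d_k\|$, as Dai and Yuan [4] do, and (11) below is a perturbation of their identity $t_k=\beta_k^{DY}t_{k-1}$. We use it only at the iterations where the slope does not increase, so no summation is needed.

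**Theorem 3.4.** Assume (H1), (H3) and $\lambda_{\min}>1/2$. Then $u_k$ converges to the unique minimizer of $F$, and $g_k\to0$.

*Proof.* The gradient is bounded and uniformly continuous on $L(u_0)$, so Theorem 3.2 gives $y_k\to0$. By (3), (4) and (8),

$$\sigma_k:=\frac{t_k}{\|d_k\|}\le\frac{\|y_k\|}{1-\eta_2}\to0,\qquad 
e_k:=|\beta_k^{HZ}|\,t_{k-1}\le\frac{\|g_k\|\|y_{k-1}\|}{1-\eta_2}+\frac{2\|y_{k-1}\|^2}{(1-\eta_2)^2}\to0.\tag{10}$$

Multiply (6) by $-g_k^T$ and use $\beta_k^{DY}g_k^Td_{k-1}=\|g_k\|^2-\beta_k^{DY}t_{k-1}$. This gives

$$t_k=(2\widehat\lambda_k-1)\|g_k\|^2+(1-\widehat\lambda_k)\beta_k^{DY}t_{k-1}-\widehat\lambda_k\beta_k^{HZ}g_k^Td_{k-1}.\tag{11}$$

Since $\beta_k^{DY}>0$, the middle term is at least $|\beta_k|t_{k-1}-e_k$. By (3), the last term is at least $-e_k$. Thus

$$t_k\ge(2\lambda_{\min}-1)\|g_k\|^2+|\beta_k|t_{k-1}-2e_k.\tag{12}$$

The positive sequence $\sigma_k$ tends to zero, so $\sigma_k\le\sigma_{k-1}$ for infinitely many $k$. For these $k$, the triangle inequality in (6) gives

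$$t_k=\sigma_k\|d_k\|\le\sigma_k\|g_k\|+|\beta_k|\sigma_{k-1}\|d_{k-1}\|=\sigma_k\|g_k\|+|\beta_k|t_{k-1}.$$

Comparing with (12), we obtain along this subsequence

$$(2\lambda_{\min}-1)\|g_k\|^2\le\sigma_k\|g_k\|+2e_k\longrightarrow0 .$$

Finally, let $u^*$ be a minimizer of $F$, which exists by (H1). By (H3), $\gamma\|u-u^*\|\le\|g(u)\|$ on $L(u_0)$. Hence $u^*$ is unique and the subsequence converges to it. By monotonicity $F(u_k)\to F(u^*)$, so every cluster point of the bounded sequence $u_k$ equals $u^*$. Therefore $u_k\to u^*$ and $g_k\to0$. $\square$

For the safeguard (7), the condition $\lambda_{\min}>1/2$ means $\eta_2>343/457\approx0.7505$. In that range, Theorem 3.4 proves the printed theorem without using (D) or (H2).

## 4. A COUNTEREXAMPLE

We first show that (D), unlike (S), excludes no run of the algorithm.

**Lemma 4.1.** Assumptions (H1)–(H3) imply (D).

*Proof.* By (9), $\gamma\|s_k\|^2\le2\alpha_kt_k\le2\|g_k\|\|s_k\|$. By Lemma 3.1, $c\|g_k\|\le\|d_k\|$. Hence

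$$\|g_{k+1}\|\le\|g_k\|+L_g\|s_k\|\le\Big(1+\frac{2L_g}{\gamma}\Big)\frac{\|d_k\|}{c}.$$

Multiplying by $\|g_{k+1}\|$, which is bounded, gives (D). $\square$

**Theorem 4.2.** Let $\lambda:=\lambda_{\min}<1/2$ and $\eta_1\le1/2$. Let $F(u):=\frac12(u-u^*)^TH(u-u^*)$, where $H$ is symmetric with smallest eigenvalue

$$\gamma\ge\frac1\lambda\max\Big\{1,\frac2a\Big\}.$$

Suppose that $u_0-u^*$ is neither zero nor an eigenvector of $H$. Then HCGN, with LSAL or with exact line searches, generates an infinite sequence for which (H1)–(H3) and (D) hold and

$$\inf_k\|g_k\|>0.$$

*Proof.* Assumptions (H1)–(H3) are immediate, and Lemma 4.1 gives (D). By (5), $\lambda_k\ge\gamma\ge1/\lambda$, so $\widehat\lambda_k=\lambda$ for every $k\ge1$. The rest of the proof has three parts.

**i) LSAL returns exact steps.** Suppose that the steps before iteration $k$ are exact and that $g_k\neq0$. For $k\ge1$ we have $g_k^Td_{k-1}=0$, and so $t_k=\lambda\|g_k\|^2$. For $k=0$ we have $t_0=\|g_0\|^2$. In both cases

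$$t_k^2\le\|g_k\|^2\|d_k\|^2\le t_k\|d_k\|^2/\lambda.$$

The exact step-size therefore satisfies

$$\alpha^*=\frac{t_k}{d_k^THd_k}\le\frac1{\lambda\gamma}\le\frac a2 .$$

Thus $\psi(a)\ge\psi(0)$, and the trial $a$ violates (2). The interpolating parabola is $\psi$ itself, so the next trial is $\alpha^*$. It is accepted, because $\psi'(\alpha^*)=0$ and $\psi(0)-\psi(\alpha^*)=\frac12\alpha^*t_k$.

**ii) Consecutive steps are strongly correlated.** Put

$$\langle v,w\rangle:=v^THw,\qquad |v|^2:=\langle v,v\rangle,\qquad r:=\frac{1-\lambda}{\lambda}>1.$$

For $k\ge1$, exactness, (4) and (6) give

$$y_{k-1}^Td_k=(1-\lambda)\|g_k\|^2,\qquad y_k^Td_k=t_k=\lambda\|g_k\|^2.$$

Multiplying by $\alpha_k$ and using $y_j=Hs_j$, we find

$$\langle s_{k-1},s_k\rangle=r|s_k|^2.\tag{13}$$

**iii) The error stays away from zero.** Let $x_k:=u_k-u^*$. Exactness means $\langle x_{k+1},s_k\rangle=0$, so $|x_k|^2=|x_{k+1}|^2+|s_k|^2$. For $k\ge1$, exactness and (13) also give

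$$\langle s_{k-1},x_{k+1}\rangle=\langle s_{k-1},x_k+s_k\rangle=r|s_k|^2.\tag{14}$$

We have $x_1=x_0-\alpha_0Hx_0\ne0$ by the choice of $u_0$. If $x_k\ne0$ with $k\ge1$, then $s_k\ne0$, and (14) shows that $x_{k+1}\ne0$. Hence the iteration never stops.

Apply Bessel's inequality to $s_{k-1}$ and the orthogonal pair $s_k,x_{k+1}$. By (13) and (14),

$$|s_{k-1}|^2\ge r^2|s_k|^4\Big(\frac1{|s_k|^2}+\frac1{|x_{k+1}|^2}\Big)=r^2\,\frac{|s_k|^2|x_k|^2}{|x_{k+1}|^2}.$$

The numbers $w_k:=|s_k|^2/|x_{k+1}|^2$ therefore satisfy $w_k\le r^{-2}w_{k-1}$. Consequently,

$$\frac{|x_0|^2}{|x_k|^2}=\prod_{j<k}(1+w_j)\le\exp\Big(\frac{w_0}{1-r^{-2}}\Big).$$

Since $\|g_k\|^2=x_k^TH^2x_k\ge\gamma|x_k|^2$, the gradients are bounded away from zero. $\square$

Such objectives occur among the functionals (1).

**Example 4.3.** Let $\mathcal N$ consist of two adjacent interior pixels whose six other neighbours all have gray level $m$. Take $\varphi(t):=\kappa t^2$ with $\kappa>0$, which meets the requirements of [9]. Writing $(\xi_1,\xi_2):=u-(m,m)$, the functional (1) becomes

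$$F(u)=\kappa\big(6\xi_1^2+6\xi_2^2+2(\xi_1-\xi_2)^2\big).$$

Its Hessian has eigenvalues $12\kappa$ and $20\kappa$, with eigenvectors $(1,1)$ and $(1,-1)$. For every $\lambda_{\min}<1/2$, $\eta_1\le1/2$ and $a>0$, Theorem 4.2 applies to $u_0:=(m+1,m)$ once $\kappa$ is large enough.

In particular, take the constants $\eta_1=10^{-4}$ and $\eta_2=1/2$ of [9, Section 4]. Then (7) gives $\lambda_{\min}=821/2100<1/2$, and $\kappa=1$ suffices for $a=1$. All hypotheses of [9, Theorem 3.3] hold, but its conclusion fails.

## 5. CONCLUDING REMARKS

With the safeguard (7), the convergence theorem of [9] is true as printed for $\eta_2>343/457$. It is false for $\eta_2<343/457$ when $\eta_1\le1/2$. We have not decided the boundary value $\eta_2=343/457$, nor the case $1/2<\eta_1<\eta_2<343/457$. The counterexample uses a quadratic potential, and we draw no conclusion about the experiments in [9], which use $\sqrt{t^2+\alpha}$.

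There are two repairs, each valid for all $0<\eta_1<\eta_2<1$ under (H1) and (H3). One may keep the algorithm and assume (S), as in Theorem 3.2. Alternatively, one may replace the safeguard by the larger of (7) and $0.51$. Theorem 3.4 then guarantees convergence with no hypothesis on the iterates.
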